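# Limits of wavelet periodogram segmentation for piecewise autoregressive time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The segmentation method of Cho and Fryzlewicz (2012) looks for jumps in the means of wavelet periodograms. Its theory is set in the Locally Stationary Wavelet model, while most of its simulations are piecewise autoregressive. We ask how far the theory can be extended to the latter class. We consider Gaussian series of length $T$, with segment lengths proportional to $T$, spectral densities bounded above and away from zero, and jumps measured in the supremum norm. The procedures studied report a breakpoint only if a CUSUM statistic at one of the $\log_2T$ finest scales exceeds a bound on its noise level.

For every orthonormal wavelet of filter length $L$, we construct two AR($L+5$) processes whose expected periodograms agree at all scales. For the Shannon, Meyer and suitably long Daubechies wavelets, the least visible AR($p$) change of fixed size moves the expected periodograms by $2^{-p^2+O(p\log p)}$. The largest tractable order is then asymptotic to $(\frac12\log_2T)^{1/2}$. Finally, we construct one orthonormal wavelet, with an infinite filter, whose expected periodograms determine every Hölder spectral density. It handles autoregressive orders proportional to $\log T$, and jumps of order $(\log T)^{-\alpha}$ between $\alpha$-Hölder densities. No orthonormal multiresolution wavelet improves on either order.

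**keywords:** autoregression, breakpoint detection, identifiability, piecewise stationarity, wavelet periodogram, wavelet set.

## 1 Introduction

Wavelet periodograms reduce the second-order structure of a series of length $T$ to about $\log_2T$ sequences, each of which can be searched for changes in its mean. The reduction is fast and requires no model fitting. Its usefulness depends on whether a change in the dependence structure moves at least one of these means, and by how much.

Cho and Fryzlewicz (2012) applied binary segmentation to wavelet periodograms in the Locally Stationary Wavelet (LSW) model of Nason, von Sachs and Kroisandt (2000). In that model the expected periodograms determine the autocovariance. Korkas and Fryzlewicz (2017) allowed shorter segments, again within the LSW model. The simulations of Cho and Fryzlewicz, however, use piecewise AR and ARMA processes, and their main competitor is the autoregressive Auto-PARM procedure of Davis, Lee and Rodriguez-Yam (2006). Kouamo, Moulines and Roueff (2010) treated general spectral densities, and proved consistency of a wavelet CUSUM test against alternatives under which the wavelet variances change.

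Whether they must change is a question of identifiability. Greenhall (1998) showed that the Allan variance, a continuous-time counterpart of the Haar wavelet variance, does not determine a general spectrum. This is the closest precedent for our first result. Such ambiguities have been regarded as exceptional in parametric work (Guerrier and Molinari (2016b)), and Lemma 3.2 of Guerrier and Molinari (2016a) asserts that Haar wavelet variances identify causal AR($p$) processes. We are not aware of earlier bounds on how the visibility of an autoregressive change depends on $p$.

Our aim is to find the autoregressive orders that the wavelet periodogram approach can handle, and to see how much is gained by changing the wavelet. For the Gaussian model and the CUSUM rules defined in Section 2, with jumps of fixed size, the answer is as follows.

| Wavelet | Largest tractable order $p$ |
|---|---|
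| Fixed, with filter length $L$ | less than $L+5$ |
| Shannon, Meyer, or Daubechies with $10p+5\le N\le T^{o(1)}$ vanishing moments | $(1+o(1))(\frac12\log_2T)^{1/2}$ |
| Best Daubechies wavelet for given $T$ | of order $(\log T)^{1/2}$ |
| Best orthonormal multiresolution wavelet | of order $\log T$, attained by one fixed wavelet |

The wavelet in the last row is constructed here. With it, every change between Hölder spectral densities moves some expected periodogram, so the LSW assumption is no longer needed for identifiability. The limits in the table belong to the wavelet periodogram approach. They are not information-theoretic, since the same changes are readily visible in autocovariances.

Section 2 sets out the model and the class of procedures. Section 3 states three results on expected periodograms, followed by their consequences for segmentation. Section 4 gives examples, including the algorithm of Cho and Fryzlewicz itself. All four theorems are proved in the Appendix.

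## 2 Piecewise stationary time series and wavelet periodograms

By a *wavelet* we mean the wavelet $\psi$ of an orthonormal multiresolution analysis with a real filter. Write $\phi$ for the scaling function, $m_0$ for the low-pass transfer function, and $m_1(\omega)=e^{-i\omega}\overline{m_0(\omega+\pi)}$. Then $|m_0|^2+|m_1|^2=1$.

We number the scales $j=1,2,\ldots$ from fine to coarse. The non-decimated wavelet vector $(\psi_{j,k})_k$ has unit norm and transfer function
$$
H_j(\omega)=2^{j/2}m_1(2^{j-1}\omega)\prod_{k=0}^{j-2}m_0(2^k\omega).
$$
Spectral densities are normalised so that unit white noise has $f=1$. The expected periodogram of a stationary process, also called its wavelet variance, is
$$
\beta_j(f)=\frac1{2\pi}\int_{-\pi}^{\pi}|H_j(\omega)|^2f(\omega)\,d\omega .
$$
Let $U$ have density $|\widehat\psi|^2/(2\pi)$ on $\mathbb R$. We have $\widehat\psi(2^j\omega)=2^{-j/2}H_j(\omega)\widehat\phi(\omega)$ and $\sum_n|\widehat\phi(\omega+2\pi n)|^2=1$. Hence, for every bounded $2\pi$-periodic $h$,
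$$
\beta_j(h)=\mathbb E\,h(2^{-j}U). \tag{1}
$$

Fix $M\ge4$, $\kappa\in(0,1]$, $\delta\in(0,1/3]$, $\alpha\in(0,1]$ and $\Lambda>0$. We use two classes of spectral densities with values in $[1/M,M]$.

- $\mathcal A_p$ contains those $f$ for which $1/f$ is a cosine polynomial of degree at most $p$. By the Fejér–Riesz theorem, they belong to causal autoregressions of order at most $p$.
- $\mathcal H_\alpha$ contains those $f$ with $|f(\omega)-f(\omega')|\le\Lambda|\omega-\omega'|^\alpha$.

Positive constants $c,C$ may depend on the fixed parameters and may change between occurrences.

**Definition 1.** For a class $\mathcal F$, the model $\mathcal M_T(\mathcal F,\kappa)$ consists of the series
$$
X_t=X_t^{(r)}\quad\text{for }\nu_r\le t<\nu_{r+1},\qquad 0=\nu_0<\cdots<\nu_{B+1}=T,
$$
where $B\ge0$ and $\nu_{r+1}-\nu_r\ge\delta T$. The processes $X^{(r)}$ are jointly Gaussian. Each is centred and stationary with spectral density $f_r\in\mathcal F$, and $\|f_r-f_{r-1}\|_\infty\ge\kappa$.

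The wavelet periodogram is
$$
I_{j,t}=\Big(\sum_{s=0}^{T-1}X_s\psi_{j,s-t}\Big)^2. \tag{2}
$$
For $0\le s<b<e\le T$, its CUSUM statistic is
$$
\mathbb Y_{s,e}^b(j)=\sqrt{\frac{e-b}{(e-s)(b-s)}}\sum_{t=s}^{b-1}I_{j,t}-\sqrt{\frac{b-s}{(e-s)(e-b)}}\sum_{t=b}^{e-1}I_{j,t}.
$$
We bound its noise level in terms of
$$
\zeta_j=C_0\sqrt{\ell_j}\,\log T,\qquad \ell_j=2^j+\sum_k\min(|k|,T)\,\psi_{j,k}^2,
$$
where $C_0=C_0(M,\delta)\ge1$ is given by Lemma 3. The second term in $\ell_j$ accounts for the ends of the segments. For filter length $L$ we have $\ell_j\le L2^j$. The factor $2^{j/2}$ in $\zeta_j$ is needed even for white noise, where $I_{j,t}$ has long-run variance $\pi^{-1}\int_{-\pi}^{\pi}|H_j|^4\ge2^j\pi^{-1}\int|\widehat\psi|^4$.

**Definition 2.** A *CUSUM rule* is any segmentation procedure that reports no breakpoint whenever $|\mathbb Y_{s,e}^b(j)|\le2\zeta_j$ for all $j\le\log_2T$ and all $s<b<e$.

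The definition leaves free the choice of intervals, the location estimates and all post-processing. What such rules can achieve is governed by the next quantity.

**Definition 3.** The *visibility* of AR($p$) changes is
$$
V_p(\psi)=\inf\Big\{\sup_{j\ge1}2^{-j/2}|\beta_j(f)-\beta_j(g)|:\ f,g\in\mathcal A_p,\ \|f-g\|_\infty\ge\kappa\Big\}.
$$

## 3 Visibility of breakpoints

### 3.1 Compactly supported wavelets

**Theorem 1.** Suppose that the filter has length $L$, and let $a\in(0,1)$. There are causal autoregressions of order at most $L+5$ whose spectral densities $f,g$ take values in $[(1+a)^{-2},(1-a)^{-2}]$ and satisfy
$$
\|f-g\|_\infty\ge\frac{2a}{1-a^2},\qquad \beta_j(f)=\beta_j(g)\quad\text{for every }j\ge1 .
$$
In particular, $V_p(\psi)=0$ for $p\ge L+5$.

For the Haar wavelet this gives a pair of order at most $7$, so the identifiability assertion mentioned in Section 1 fails for $p\ge7$. We do not claim that $7$ is the smallest such order.

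### 3.2 Smooth wavelets

Smoothness removes these exact ambiguities, but only by a very small margin. We measure it by $\mu_k=\mathbb EU^{2k}$, the squared $L^2$ norm of the $k$th derivative of $\psi$.

**Theorem 2.**

(i) For any wavelet and any $1\le k\le p$ with $\mu_k<\infty$,
$$
V_p(\psi)\le12\,(3p)^{2k}\mu_k\,2^{-k(2p-k+1)}.
$$

(ii) Suppose that $\mu_{2p}\le K^p$. There is $C=C(M,K)$ such that, for all $f,g\in\mathcal A_p$,
$$
\max_{j\le p+\log_2p+C}|\beta_j(f)-\beta_j(g)|\ge(Cp)^{-2p}\,2^{-p^2}\|f-g\|_\infty .
$$
Consequently $\log_2V_p(\psi)=-p^2+O(p\log 2p)$.

(iii) The condition in (ii) holds with an absolute constant $K$ for the Shannon and Meyer wavelets, and for Daubechies wavelets with $N\ge10p+5$ vanishing moments. Uniformly over all Daubechies wavelets,
$$
V_p(\psi)\le2^{-0.19p^2+O(p\log 2p)}.
$$

Informally, an AR($p$) change can have a zero in each of the $p$ finest octaves. Near the origin it then behaves like $\prod_{j\le p}(\omega^2-4^{-j})$, which is about $2^{-p^2}$ on all the remaining octaves.

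### 3.3 A wavelet that determines every Hölder spectrum

By (1), the coarse scales of a smooth wavelet see little beyond a neighbourhood of frequency zero. We avoid this by moving small portions of the law of $U$ to very large frequencies. These are chosen so that their successive halvings, taken modulo $2\pi$, sweep the whole circle.

**Theorem 3.** There is a wavelet $\psi^*$, not depending on any of the parameters, with the following property. For every even $2\pi$-periodic $h$ satisfying $|h(\omega)-h(\omega')|\le\Lambda|\omega-\omega'|^\alpha$, and every $J\ge1$,
$$
\|h\|_\infty\le C_\alpha\Big(J^3\max_{j\le J}|\beta_j(h)|+\Lambda J^{-\alpha}\Big), \tag{3}
$$
where $C_\alpha$ depends only on $\alpha$. In particular, $(\beta_j(f))_{j\ge1}$ determines $f$ among all Hölder spectral densities.

Conversely, for every wavelet and every $J$, there is such an $h$ with $\beta_1(h)=\cdots=\beta_J(h)=0$ and $\|h\|_\infty=\Lambda J^{-\alpha}/2$.

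Like the Shannon wavelet, $\psi^*$ has a Fourier transform whose modulus is an indicator function. Such wavelets were studied by Fang and Wang (1996) and Dai and Larson (1998), and building them by moving pieces of a frequency set is a standard device. Our contribution is the placement of the pieces, which uses the sequences of de Bruijn (1946), and the resulting inequality (3).

### 3.4 Consequences for segmentation

We now allow $p$ and $\psi$ to depend on $T$. We say that $\psi$ *segments* a model if some CUSUM rule satisfies
$$
\mathbf P\big\{\widehat B=B,\ |\widehat\nu_r-\nu_r|\le T/\log T\text{ for }1\le r\le B\big\}\to1
$$
uniformly over the model. We say that $\psi$ *misses* the model if it contains a series with one breakpoint, at $\lfloor T/2\rfloor$, on which every CUSUM rule reports no breakpoint with probability tending to one.

**Theorem 4.** Parts (a)–(d) concern the model $\mathcal M_T(\mathcal A_p,\kappa)$ with $\kappa$ fixed.

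(a) A wavelet of filter length $L$ misses the model if $p\ge L+5$.

(b) Let $\psi$ be the Shannon wavelet, the Meyer wavelet, or a Daubechies wavelet with $10p+5\le N\le T^{o(1)}$. Fix $\epsilon\in(0,1)$. Then $\psi$ segments the model if $p\le(1-\epsilon)(\frac12\log_2T)^{1/2}$, and misses it if $p\ge(1+\epsilon)(\frac12\log_2T)^{1/2}$.

(c) Every sequence of Daubechies wavelets misses the model if $p\ge1.7(\log_2T)^{1/2}$.

(d) For some $c>0$, the wavelet $\psi^*$ segments the model if $p\le c\log T$. Every sequence of wavelets misses it if $p\ge\log_2T$.

(e) For some $c,C>0$, the wavelet $\psi^*$ segments $\mathcal M_T(\mathcal H_\alpha,\kappa_T)$ if $\kappa_T\ge C(\log T)^{-\alpha}$. Every sequence of wavelets misses this model if $0<\kappa_T\le c(\log T)^{-\alpha}$.

All the positive statements are attained by the moving-sum rule in Appendix D.

A fixed wavelet must be rough to attain the order in (d). If all the $\mu_k$ are finite, Theorem 2(i) with large $k$ gives $V_p\le T^{-1/2}$ for $p\ge c\log T$ and large $T$, whatever $c>0$ is. Lemma 4 then shows that the model is missed.

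## 4 Examples

**(A) The algorithm of Cho and Fryzlewicz.** At each scale, this algorithm first compares $|\mathbb Y_{0,T}^b(j)|$ with $\tau_jT^\theta\sqrt{\log T}$ times the sample mean of the periodogram. Here $\theta>1/4$, and at most $\frac12\log_2T$ scales are used.

Suppose that the periodogram is computed as in (2), that $L=T^{o(1)}$, and that the $\tau_j$ are bounded away from zero. At the scales used, $\zeta_j\le T^{1/4+o(1)}$. On the event of Lemma 3, each sample mean is therefore at least $1/(2M)$ for large $T$. On that event, the series constructed for the negative parts of Theorem 4 have all their CUSUM statistics bounded by $2\zeta_j$. Every initial test then fails, and the algorithm returns no breakpoint. This does not conflict with its consistency theorem, which assumes the LSW model.

**(B) An invisible moving average.** For the Haar wavelet, take $f=1$ and
$$
g(\omega)=1+\tfrac14(1-\cos\omega)\cos3\omega ,
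$$
the spectral density of an MA(4) process. For $j\ge2$, the function $|H_j|^2(g-f)$ changes sign under $\omega\mapsto\omega+\pi$, so its integral is zero. For $j=1$, we have $\int_{-\pi}^{\pi}(1-\cos\omega)^2\cos3\omega\,d\omega=0$. Thus $\beta_j(g)=1$ at every scale, exactly as for white noise.

**(C) Comparison with autocovariances.** Let $f,g\in\mathcal A_p$, put $P=1/g-1/f$, and let $\Delta(\tau)$ be the difference of the autocovariances. Norms below use normalised Lebesgue measure. Since $f-g=fgP$, Parseval's identity gives
$$
M^{-2}\|P\|_2^2\le\frac1{2\pi}\int_{-\pi}^{\pi}(f-g)P\le\sqrt{2p+1}\,\|P\|_2\max_{|\tau|\le p}|\Delta(\tau)|.
$$
Also $\|f-g\|_\infty\le M^2\sqrt{2p+1}\,\|P\|_2$. Hence some autocovariance of lag at most $p$ changes by at least $\|f-g\|_\infty/\{M^4(2p+1)\}$. The factor $2^{-p^2}$ is therefore a cost of the reduction to wavelet variances.

## Appendix A. The proof of Theorem 1

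Put $v=2|m_0|^2-1$. This is a cosine polynomial of degree at most $L-1$, with $|v|\le1$ and $v(\omega+\pi)=-v(\omega)$. Moreover,
$$
|H_j(\omega)|^2=\{1-v(2^{j-1}\omega)\}\prod_{k=0}^{j-2}\{1+v(2^k\omega)\}. \tag{4}
$$
Let $q$ lie in the span of $\cos\omega$ and $\cos3\omega$, with $\|q\|_\infty=a$. Then $q(\omega+\pi)=-q(\omega)$. Define
$$
f=\frac1{(1-q)(1+qv)},\qquad g=\frac1{(1+q)(1-qv)}.
$$
The denominators are cosine polynomials of degree at most $L+5$, with values in $[(1-a)^2,(1+a)^2]$. Subtracting,
$$
f-g=\frac{2q(1-v)}{D},\qquad D=(1-q^2)(1-q^2v^2),
$$
and $D$ is $\pi$-periodic.

For $j\ge2$, (4) is the product of $1+v$ and a $\pi$-periodic function. Thus $|H_j|^2(f-g)$ is the product of $q$ and a $\pi$-periodic function, and its integral vanishes.

For $j=1$, the same symmetry gives
$$
\beta_1(f-g)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2q(1-v)^2}{D}=-\frac2\pi\int_{-\pi}^{\pi}\frac{qv}{D}.
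$$
This is a continuous odd function of $q$ on the connected curve $\|q\|_\infty=a$. It therefore has a zero, and we choose $q$ accordingly.

Finally, take $\omega$ with $|q(\omega)|=a$. After replacing it by $\omega+\pi$ if necessary, we have $v(\omega)\le0$. At this point $|f-g|\ge2a/(1-a^2)$. The choice $a=1/2$ gives $f,g\in\mathcal A_{L+5}$ and $\|f-g\|_\infty\ge4/3>\kappa$. $\square$

## Appendix B. The proof of Theorem 2

Lemma 1 supplies the pair used in part (i). Part (ii) reduces to the invertibility of a Toeplitz matrix. Lemma 2 supplies the moment bounds for part (iii).

**Lemma 1.** For every wavelet and every $p$, there is a cosine polynomial $P$ of degree at most $p$, with $\|P\|_\infty=1/2$, such that $f=1/(1-P)$ and $g=1/(1+P)$ satisfy $\beta_j(f)=\beta_j(g)$ for $j\le p$. These densities lie in $\mathcal A_p$, and $\|f-g\|_\infty=4/3$.

**Proof.** We have $f-g=2P/(1-P^2)$. The map $P\mapsto(\beta_j(f-g))_{j\le p}$ is odd and continuous from a sphere in a $(p+1)$-dimensional space to $\mathbb R^p$. It has a zero by the Borsuk–Ulam theorem. $\square$

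**Proof of (i).** Take the pair in Lemma 1 and put $h=f-g$. Bernstein's inequality gives $|P(x+iy)|\le\frac12e^{p|y|}$. On the strip $|y|\le1/(3p)$ we therefore have $|P|\le0.7$ and $|h|\le3$. By Cauchy's estimate,
$$
\|h^{(2k)}\|_\infty/(2k)!\le3(3p)^{2k}.
$$
Put $z_j=4^{-j}$ and $A=3(3p)^{2k}\mu_k$. As $h$ is even, Taylor's theorem and (1) yield a polynomial $\Phi$ of degree less than $k$ with
$$
|\beta_j(h)-\Phi(z_j)|\le Az_j^k\qquad(j\ge1). \tag{5}
$$
In particular, $|\Phi(z_j)|\le Az_j^k$ at the $k$ nodes $p-k<j\le p$. The product of these nodes is $Z=2^{-k(2p-k+1)}$.

Note that $|z_i-z_j|=\max(z_i,z_j)(1-4^{-|i-j|})$ and $\prod_{n\ge1}(1-4^{-n})\ge2/3$. For $0\le z\le z_p$, Lagrange interpolation at the $k$ nodes gives
$$
|\Phi(z)|\le\frac94A\sum_jz_j^k\prod_{i\ne j}\frac{z_i}{\max(z_i,z_j)}=\frac94AZ\sum_j\prod_{i<j}\frac{z_j}{z_i}\le3AZ.
$$
For $j>p$ we have $z_j^k\le Z$, so (5) gives $|\beta_j(h)|\le4AZ$. For $j\le p$ we have $\beta_j(h)=0$. $\square$

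**Proof of (ii).** The density of $U$ is at most $1/(2\pi)$. Hence $\mu_1\ge\pi^2/3$, and all $\mu_k\ge1$. Moments are log-convex, so
$$
\mu_{k+1}/\mu_k\le(\mu_{2p}/\mu_p)^{1/p}\le K\qquad(0\le k\le p). \tag{6}
$$
Put $y=2-2\cos\omega$, and write
$$
\frac1g-\frac1f=\sum_{k=0}^pP_ky^k,\qquad w=\frac{fg}{f(0)g(0)}.
$$
Then $h=f-g$ equals $f(0)g(0)\,w\sum_kP_ky^k$, and
$$
\|h\|_\infty\le M^24^{p+1}\max_k|P_k|. \tag{7}
$$

The cosine polynomial $1/(fg)$ has degree at most $2p$ and values in $[M^{-2},M^2]$. By Bernstein's inequality its second derivative is bounded by $4p^2M^2$. It follows that $|w(\omega)-1|\le2p^2M^4\omega^2$. We also have $\max(0,1-\omega^2/12)\le y/\omega^2\le1$. Hence, for all real $\omega$ and $k\le p$,
$$
|y^kw-\omega^{2k}|\le3p^2M^4\omega^{2k+2}.
$$
By (1) and (6),
$$
\beta_j(y^kw)=\mu_k4^{-jk}(1+\epsilon_{jk}),\qquad|\epsilon_{jk}|\le3p^2M^4K4^{-j}.
$$
Let $j_0$ be the least integer with $4^{j_0}\ge150p^2M^4K$. Then $|\epsilon_{jk}|\le1/50$ for $j\ge j_0$.

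Set $j=j_0+i$ and $k=p-l$, where $0\le i,l\le p$. Completing the square, as in the chirp $z$-transform, gives
$$
-2jk=-(2j_0p+2ip-i^2)+(2j_0l+l^2)-(i-l)^2.
$$
Define
$$
x_l=2^{2j_0l+l^2}\mu_{p-l}P_{p-l},\qquad d_i=\frac{2^{2j_0p+2ip-i^2}}{f(0)g(0)}\,\beta_{j_0+i}(h).
$$
Then $d=(\Gamma+\Gamma')x$, where $\Gamma_{il}=2^{-(i-l)^2}$ and $|\Gamma'_{il}|\le\Gamma_{il}/50$.

The Toeplitz matrix $\Gamma$ has symbol
$$
\sum_{n\in\mathbb Z}2^{-n^2}e^{in\theta}\ge1+\cos\theta+\tfrac18\cos2\theta-0.004\ge0.12 ,
$$
so its smallest eigenvalue is at least $0.12$. Its row and column sums are at most $2.13$, so $\|\Gamma'\|\le0.043$. Therefore
$$
\|d\|_2\ge0.07\|x\|_2\ge0.07\max_k|P_k|.
$$
Since $2ip-i^2\le p^2$ and $4^{j_0}\le600p^2M^4K$, we also have
$$
\|d\|_2\le\sqrt{p+1}\,M^2(600p^2M^4K)^p\,2^{p^2}\max_{j\le j_0+p}|\beta_j(h)|.
$$
Together with (7), these bounds prove the inequality in (ii), and hence the lower bound on $V_p$. The upper bound is part (i) with $k=p$, since $\mu_p\le K^{p/2}$. $\square$

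The next lemma is a version, uniform in $N$, of the classical decay estimate in Daubechies (1992, Section 7.1).

**Lemma 2.** For a Daubechies wavelet with $N\ge5(k+1)$, we have $\mu_k\le17(32\pi)^{2k}$.

**Proof.** With $x=\sin^2(\omega/2)$, the filter satisfies
$$
|m_0(\omega)|^2=(1-x)^N\sum_{l<N}\binom{N-1+l}{l}x^l .
$$
The sum equals $2^{N-1}$ at $x=1/2$, so it is at most $(4x)^{N-1}$ for $x\ge1/2$. Consequently $|m_0(\omega)|^2\le\{\cos^2(\omega/2)R(\omega)\}^N$, where $R=1/(1-x)$ for $x\le1/2$ and $R=4x$ otherwise.

Always $R\le4$. If $R(\omega)>3$, then $x>3/4$ and
$$
R(\omega)R(2\omega)\le\max\{8,\,64x^2(1-x)\}\le9.
$$
A product of $n$ consecutive values of $R$ along a doubling orbit is therefore at most $4\cdot3^{n-1}$.

For $\pi2^{n-1}<|u|\le\pi2^n$,
$$
\prod_{l=1}^n\cos^2(2^{-l-1}u)=\frac{\sin^2(u/2)}{4^n\sin^2(2^{-n-1}u)}\le2\cdot4^{-n}.
$$
On this range, $|\widehat\phi(u)|^2\le\{\frac83(\frac34)^n\}^N\le(\frac34)^{N(n-4)}$. Now $|\widehat\psi(u)|\le|\widehat\phi(u/2)|$ and $(3/4)^5<1/4$. For $n\ge5$ we obtain
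$$
\mathbf P(\pi2^n<|U|\le\pi2^{n+1})\le2^n4^{-(k+1)(n-4)}.
$$
Summing over $n$ gives $\mu_k\le(32\pi)^{2k}(1+16\sum_{i\ge1}2^{-i})$. $\square$

**Proof of (iii).** For the Shannon and Meyer wavelets, $|U|\le8\pi/3$. For Daubechies wavelets with $N\ge10p+5$, apply Lemma 2 with $k=2p$.

For the last assertion we may assume $p\ge30$, since $V_p\le4/3$ by Lemma 1. If $p\ge2N+5$, then $V_p=0$ by Theorem 1. Otherwise $k=\lfloor p/10\rfloor-2$ satisfies $N\ge5(k+1)$. Part (i) and Lemma 2 then apply, and $k(2p-k+1)=0.19p^2-O(p)$. $\square$

## Appendix C. The proof of Theorem 3

We measure frequency in cycles and modify the Shannon scaling set $Q=(-1/2,1/2)$.

**Step 1: the frequencies.** For $s\ge1$, put
$$
a_s=2^{s+2},\qquad b_s=a_s+2^s+s,\qquad\epsilon_s=8^{-s-2},
$$
and let $b_0=0$. Then $b_s\le6\cdot2^s$ and $a_s-b_{s-1}\ge2^s$.

By de Bruijn (1946), some binary word of length $2^s+s-1$ contains every binary word of length $s$. Let $n_s$ be the integer whose binary expansion is a one, then this word, then $a_s$ zeros. It has $b_s$ digits. Write
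$$
\gamma_{s,k}(y)=2^{-k}(n_s+y).
$$

**Step 2: the pieces to be moved.** We choose intervals $Y_s\subset(1/4,1/2)$ of length $\epsilon_s$ recursively. Given $Y_s$, let $F_s$ be the set of points congruent modulo $1$ to some $\pm\gamma_{s,k}(y)$ with $y\in Y_s$ and $a_s<k\le b_s+1$. On the circle, $F_s$ is a union of at most $2^{s+2}$ arcs, of total length at most $2^{1-a_s}\epsilon_s\le\epsilon_s/128$.

The sets $Y_r,F_r$ with $r<s$ comprise fewer than $2^{s+3}$ arcs, of total length less than $1/8$. They leave a gap in $(1/4,1/2)$ longer than $2^{-s-6}$, and we place $Y_s$ in it. Put
$$
Z_s=Y_s\setminus\bigcup_{r\ge s}F_r .
$$
The $Z_s$ are disjoint, they avoid every $F_r$, and $0.99\epsilon_s\le|Z_s|\le\epsilon_s$. We claim the following.

$(*)$ The points $\pm\gamma_{s,k}(y)$, for $s\ge1$, $0\le k\le b_s+1$ and $y\in Z_s$, are pairwise incongruent modulo $1$.

Suppose that $\gamma_{s,k}(y)\equiv\pm\gamma_{r,l}(y')$ with $k\le l$. Multiplying by $2^k$ gives $y\equiv\pm\gamma_{r,l-k}(y')$. If $1\le l-k\le a_r$, the right side is congruent to a point of $(-1/4,1/4)$, which is impossible. If $l-k>a_r$, then $y\in F_r$, which is also impossible. Thus $k=l$. Since $y,y'\in(1/4,1/2)$, the sign is positive and $y=y'$. Hence $s=r$, proving $(*)$.

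**Step 3: the wavelet.** Let
$$
S=\{\pm\gamma_{s,k}(y):s\ge1,\ 0\le k\le b_s,\ y\in Z_s\}.
$$
All its points have modulus greater than $1/2$. Let $S'$ be the set of points of $Q$ congruent to a point of $S$, and put
$$
E=(Q\setminus S')\cup S .
$$
By $(*)$, the integer translates of $E$ tile $\mathbb R$ up to a null set.

Suppose that $x\in Q$ and $x/2\in S'$, say $x/2\equiv\pm\gamma_{s,k}(y)$. Then $k\ge1$, because $|x/2|<1/4$. So $x\equiv\pm\gamma_{s,k-1}(y)$ and $x\in S'$. This has two consequences. First, halving maps $Q\setminus S'$ into itself. Second, by $(*)$, halving within $S'$ preserves $s$ and increases $k$ by one, so it can be repeated only finitely often. Hence, for every $x$, we have $2^{-j}x\in E$ for all large $j$.

Halving a point of $S$ gives either a point of $S$ or a point $\pm\gamma_{s,b_s+1}(y)$. The latter lies in $Q\setminus S'$ by $(*)$. Thus $E/2\subset E$.

We use the following criterion (Hernández and Weiss (1996), Chapter 7, Theorem 5.2). A function $\phi\in L^2(\mathbb R)$ is the scaling function of an orthonormal multiresolution analysis if, almost everywhere,

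- $\sum_n|\widehat\phi(u+2\pi n)|^2=1$;
- $|\widehat\phi(2^{-j}u)|\to1$ as $j\to\infty$;
- $\widehat\phi(2u)=m_0(u)\widehat\phi(u)$ for a $2\pi$-periodic $m_0$.

The properties just proved give all three conditions for
$$
\widehat\phi(2\pi x)=\mathbf 1_E(x),\qquad m_0(2\pi x)=\mathbf 1_{E/2+\mathbb Z}(x).
$$
The filter is real because $E$ is symmetric. Let $\psi^*$ be the associated wavelet.

Since $|\widehat{\psi^*}(u)|^2=|\widehat\phi(u/2)|^2-|\widehat\phi(u)|^2$, the variable $U/(2\pi)$ is uniform on $2E\setminus E$. The part of this set outside $[-1,1]$ is $2S\setminus S$, which by $(*)$ equals $\bigcup_s\pm2(n_s+Z_s)$.

**Step 4: proof of (3).** Let $A_s$ be the event $|U|/(4\pi)\in n_s+Z_s$. Its probability is $w_s=4|Z_s|$. Thus $w_s\ge c8^{-s}$ and $\sum_{r>s}w_r\le w_s/6$.

The binary expansion of the fractional part of $\gamma_{s,k}(y)$ begins with the last $k$ digits of $n_s$. Given any point of the circle, the de Bruijn property therefore provides a scale $j\in[a_s+2,b_s]$ such that, throughout $A_s$, the value $2^{-j}|U|$ is within $2\pi2^{-s}$ of that point modulo $2\pi$.

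Choose such scales $j_+$ and $j_-$ for a maximiser and a minimiser of $h$. Put
$$
\Omega=\max h-\min h,\qquad W=h(2^{-j_+}|U|)-h(2^{-j_-}|U|).
$$
There are three cases.

- On $A_s$, we have $W\ge\Omega-2\Lambda(2\pi2^{-s})^\alpha$.
- On $\bigcup_{r>s}A_r$, we have $W\ge-\Omega$.
- Elsewhere $|U|\le4\pi2^{b_{s-1}}$. Both arguments of $h$ then lie in $[0,\pi2^{-2^s}]$, so $W\ge-\Lambda(\pi2^{-2^s})^\alpha$.

Taking expectations and using (1),
$$
\beta_{j_+}(h)-\beta_{j_-}(h)\ge\tfrac56w_s\Omega-2w_s\Lambda(2\pi2^{-s})^\alpha-\Lambda(\pi2^{-2^s})^\alpha .
$$
As $8^s2^{-\alpha2^s}\le C_\alpha2^{-s\alpha}$, we obtain
$$
\Omega\le C_\alpha\Big(8^s\max_{j\le6\cdot2^s}|\beta_j(h)|+\Lambda2^{-s\alpha}\Big).
$$
For $J\ge12$, take the largest $s$ with $6\cdot2^s\le J$. For $J<12$, use $\Omega\le\Lambda\pi^\alpha$. Since $\beta_1(h)$ is an average of $h$, we have $\|h\|_\infty\le|\beta_1(h)|+\Omega$, and (3) follows.

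**Step 5: the converse.** By counting dimensions, some cosine polynomial $P$ of degree at most $J$ has $\|P\|_\infty=1$ and $\beta_j(P)=0$ for $j\le J$. Bernstein's inequality gives
$$
|P(\omega)-P(\omega')|\le\min(2,J|\omega-\omega'|)\le2J^\alpha|\omega-\omega'|^\alpha .
$$
Take $h=\Lambda J^{-\alpha}P/2$. $\square$

## Appendix D. The proof of Theorem 4

Lemma 3 controls the noise and the effects of segment ends. Lemma 4 turns bounds on $\beta_j$ into statements about segmentation. Lemma 5 bounds $\ell_j$ for the infinite filters. Write $f_{(t)}$ for the spectral density of the segment containing $t$.

**Lemma 3.** There is $C_0=C_0(M,\delta)$ such that, for every wavelet and every series in Definition 1, the following holds with probability at least $1-2/T$. For all $j\le\log_2T$ and all intervals $A\subset\{0,\ldots,T-1\}$,
$$
\Big|\sum_{t\in A}\{I_{j,t}-\beta_j(f_{(t)})\}\Big|\le\zeta_j\sqrt{|A|}.
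$$

**Proof.** Put $M'=M/\delta$ and $n=|A|$. There are at most $1/\delta$ segments, so $\operatorname{var}(\sum_sa_sX_s)\le M'\sum_sa_s^2$ for all real $a_s$.

Let $d_t$ be the wavelet coefficient that is squared in (2), and let $\Sigma$ be the covariance matrix of $(d_t)_{t\in A}$. We have $\operatorname{tr}\Sigma\le M'n$. Since $|H_j|^2\le2^j$, we also have $\|\Sigma\|\le M'2^j$. Thus $\|\Sigma\|\le\|\Sigma\|_F\le M'\sqrt{2^jn}$.

Lemma 1 of Laurent and Massart (2000), applied to the eigenvalues of $\Sigma$, gives
$$
\mathbf P\Big(\Big|\sum_{t\in A}(d_t^2-\mathbb Ed_t^2)\Big|>2\|\Sigma\|_F\sqrt x+2\|\Sigma\|x\Big)\le2e^{-x}.
$$
Take $x=4\log T$ and sum over the at most $T^3$ pairs $(j,A)$. This bounds the random part as required.

For $t$ in segment $r$, let $d'_t=\sum_{s\in\mathbb Z}X_s^{(r)}\psi_{j,s-t}$, which has variance $\beta_j(f_r)$. Then
$$
\mathbb E(d_t-d_t')^2\le4M'\sum_{s\notin[\nu_r,\nu_{r+1})}\psi_{j,s-t}^2 .
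$$
For each $k$, at most $\min(|k|,T)$ points $t$ of a segment have $t+k$ outside it. Hence $\sum_t\mathbb E(d_t-d_t')^2\le4M'\ell_j/\delta$. By the Cauchy–Schwarz inequality,
$$
\sum_{t\in A}|\mathbb Ed_t^2-\beta_j(f_{(t)})|\le4M'\sqrt{n\ell_j/\delta}.\qquad\square
$$

Put $G=\lfloor T/\log T\rfloor$. The *moving-sum rule* marks each $b\in[G,T-G]$ for which $|\mathbb Y_{b-G,b+G}^b(j)|>2\zeta_j$ at some $j\le\log_2T$. It splits the marked points into groups at gaps longer than $2G$, and returns one point from each group. This is a CUSUM rule.

**Lemma 4.** Call $f,g\in\mathcal F$ separated if $\|f-g\|_\infty\ge\kappa$.

(i) Suppose that, for all large $T$, some separated pair has $\sqrt T|\beta_j(f-g)|\le2^{j/2}$ for all $j\le\log_2T$. Then $\psi$ misses $\mathcal M_T(\mathcal F,\kappa)$.

(ii) Suppose that, for all large $T$, every separated pair has $\sqrt{G/2}\,|\beta_j(f-g)|\ge4\zeta_j$ for some $j\le\log_2T$. Then $\psi$ segments $\mathcal M_T(\mathcal F,\kappa)$.

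**Proof.** On the event of Lemma 3, each $\mathbb Y_{s,e}^b(j)$ is within $\sqrt2\zeta_j$ of the same contrast of the sequence $\beta_j(f_{(t)})$.

For (i), let the series switch from $f$ to $g$ at $\lfloor T/2\rfloor$. The contrast vector has unit norm and is orthogonal to constants. The deterministic contrast is therefore at most $\sqrt T|\beta_j(f-g)|/2\le\zeta_j/2$ in modulus. As $\sqrt2+1/2<2$, no CUSUM rule reports a breakpoint.

For (ii), every breakpoint is marked, because $4-\sqrt2>2$. No point at distance at least $G$ from all breakpoints is marked. Once $\delta T>4G$, the groups correspond one-to-one to the breakpoints, and each estimate is within $G$ of its target. $\square$

**Lemma 5.** For the Shannon and Meyer wavelets, $\ell_j\le C4^j\log T$. For $\psi^*$, we have $\ell_j\le C4^j\sqrt T$.

**Proof.** Suppose that $\|m_0(\cdot+t)-m_0\|_2^2\le Ct^\rho$ for all $t>0$, where $0<\rho\le1$. The same bound then holds for $m_1$. Telescoping the product that defines $H_j$ gives $\|H_j(\cdot+t)-H_j\|_2^2\le C4^jt^\rho$.

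For $|k|\ge n$, the average of $|e^{ikt}-1|^2$ over $0\le t\le2/n$ is at least one. Parseval's identity therefore gives $\sum_{|k|\ge n}\psi_{j,k}^2\le C4^jn^{-\rho}$. Summing over $n\le T$,
$$
\ell_j\le C4^j\sum_{n\le T}n^{-\rho}.
$$
The Shannon transfer function is the indicator of an arc, and the Meyer transfer function is Lipschitz. Both allow $\rho=1$.

For $\psi^*$ we verify $\rho=1/2$. The quantity $\eta(A)=|A\triangle(A+t)|$ is subadditive under unions and differences. A union of $n$ intervals of total length $\epsilon$ has $\eta\le2\min(nt,\epsilon)\le2\sqrt{n\epsilon t}$. Thus $Y_s$ and $F_s\cap Q$ have $\eta\le C2^{-s}\sqrt t$, and hence so does $Z_s$.

A copy of $Z_s$ that is scaled by $2^{-k}$, and then translated or reflected, has $\eta\le C2^{-s-k/2}\sqrt t$. Each of $S$ and $S'$ consists of two such copies for each admissible $(s,k)$. Summing gives $\eta(E)\le C\sqrt t$, which implies the required bound for $m_0$. $\square$

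We now prove the five parts of Theorem 4.

(a) Apply Lemma 4(i) to the pair in Theorem 1 with $a=1/2$.

(b) Below the threshold, Theorem 2 gives each separated pair a scale $j=O(\sqrt{\log T})$ with
$$
|\beta_j(f-g)|\ge T^{-(1-\epsilon)^2/2-o(1)}.
$$
At these scales $\zeta_j=T^{o(1)}$, by Lemma 5 or by $\ell_j\le2N2^j$. Lemma 4(ii) applies. Above the threshold, Theorem 2 gives $V_p=o(T^{-1/2})$, and Lemma 4(i) applies.

(c) Since $0.19\cdot1.7^2>1/2$, Theorem 2(iii) gives $V_p=o(T^{-1/2})$ uniformly in $N$. Apply Lemma 4(i).

(d) and (e) For the positive statements, take $J=\lfloor\frac15\log_2T\rfloor$. Lemma 5 gives $\zeta_j\le CT^{9/20}\log T$ for $j\le J$.

If $f,g\in\mathcal A_p$, then $f-g$ has Lipschitz constant at most $2M^3p$, by Bernstein's inequality. If $f,g\in\mathcal H_\alpha$, it has Hölder constant at most $2\Lambda$. With $c$ small in (d) and $C$ large in (e), the last term of (3) is therefore at most $\|f-g\|_\infty/2$ for every separated pair. In both cases (3) gives
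$$
\max_{j\le J}|\beta_j(f-g)|\ge cJ^{-4},
$$
and Lemma 4(ii) applies.

For the negative statement in (d), use the pair in Lemma 1. For that in (e), use $f=1$ and $g=1+h$, where $h$ is given by the converse part of Theorem 3 with $J=\lfloor\log_2T\rfloor$. In both cases $\beta_j(f)=\beta_j(g)$ for all $j\le\log_2T$, and Lemma 4(i) completes the proof. $\square$
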